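# Learning Feedback Policies from Expert Demonstrations: Horizon-Free Regret, Robustness and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the optimal controller of an unknown nonlinear system can be imitated from $N$ demonstrations, when an adversary perturbs the state measurements by at most $\zeta$. For state dimension $n$ and discount factor $\gamma$, the results of Al Makdah, Krishnan and Pasqualetti bound the excess cost by a multiple of $(h_N+\zeta)/(1-\gamma)$, where $h_N=(\log N/N)^{1/n}$. On a class of problems containing theirs, we show that the minimax excess cost has order $h_N+\zeta+(N^{-2/n}+\zeta^2)/(1-\gamma)$. When the dynamics have a $\nu$-Hölder Jacobian, the order is $h_N^{1+\nu}+\zeta^{1+\nu}+\zeta^2/(1-\gamma)$, and incremental stability need not be assumed. In particular, the nominal regret for smooth systems is of order $h_N^2$, uniformly in the discount factor. An explicit, exponentially stabilizing static policy attains this rate from the demonstrations alone, even for open-loop unstable systems.

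## I. Introduction

A policy learned from demonstrations differs from the expert at the states that the expert did not visit. In closed loop this error can recur at every step, and it can keep the state away from the equilibrium forever. Performance guarantees therefore tend to multiply the learning error by the task horizon.

Al Makdah, Krishnan and Pasqualetti [1] studied this problem for Lipschitz dynamics, a smooth and strongly convex stage cost, and a Lipschitz optimal expert. Their main result [1, Theorem III.6] bounds the regret of a policy with uniform error $\Delta$ by a multiple of $(\Delta+\Delta^2)/(1-\gamma)$. It gives a similar bound for the effect of measurement disturbances. Its hypotheses require incremental exponential stability, and they force the expert to shrink the Euclidean norm of the state at every step. We ask (i) what dependence on the data, the disturbance and the horizon is unavoidable, and (ii) which learning method achieves it.

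**Related work.**

*Generalization:* Existing guarantees for imitation in continuous control use additional structure or information. They impose incremental stability on the learned policy [2], match derivatives of an incrementally stable expert [3], or call an oracle for stabilizing gains [4]. Errors can compound exponentially in general, although well-spread expert trajectories prevent this [5]. The remedies in [6] require open-loop stability or noise injected into the demonstrations. Here only the initial states are spread, and later states may all lie in a subspace.

For feedback linearizable plants, [7] combines $n+1$ demonstrations into a time-varying stabilizing controller. The nearest-neighbor policies of [8], [9] use recorded costs-to-go, and their optimality gaps are of first order in the covering radius of the data. Sharp rates for a different objective, the probability of violating a Lyapunov inequality over a fixed horizon, appear in [10].

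*Closed-loop performance and robustness:* Suboptimality that is quadratic in an estimation error is known for linear quadratic control [11]. Fast rates are also known in reinforcement learning under structural conditions on the problem [12], [13]. Semiconcavity of the value function is used in [14] to approximate feedback laws for known dynamics. We derive the regularity that we need, uniformly in $\gamma$, from assumptions on the dynamics, the cost and the expert.

**Contributions.** We obtain the following orders for the excess cost. Both new rows come with matching lower bounds.

| Setting | Excess cost |
|---|---|
| Upper bound from [1] | $(h_N+\zeta)/(1-\gamma)$ |
| Lipschitz dynamics, including the setting of [1] | $h_N+\zeta+(N^{-2/n}+\zeta^2)/(1-\gamma)$ |
| $\nu$-Hölder Jacobian, no incremental stability assumed | $h_N^{1+\nu}+\zeta^{1+\nu}+\zeta^2/(1-\gamma)$ |

Specifically, (i) Theorem III.4 removes the horizon from the leading term of [1, Theorem III.6] and raises its exponent to $1+\nu$. (ii) Theorems IV.1 and IV.2 give a learner that removes the horizon from the nominal regret altogether. (iii) Theorem V.1 identifies the minimax rates. To our knowledge, neither these rates nor a horizon-free guarantee in this setting was previously known.

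**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $B_s$ for the closed ball of radius $s$ about the origin, $\mathbf e_k$ for the standard basis vectors, and $\mathrm{lip}(g)$ for the Lipschitz constant of $g$. A *constant* depends only on $n,m,r$ and the parameters $\ell,\mu,\lambda,\alpha,M,\beta,L,\nu$ below. It never depends on $\gamma$, $\zeta$, $N$ or the demonstration length $T$. The constant $C$ may change between occurrences.

## II. Problem formulation and outline of the approach

### A. Problem setup

The system and its cost are
$$x_{t+1}=f(x_t,u_t),\qquad y_t=x_t+\delta_t,\qquad J=\sum_{t\ge0}\gamma^tc(x_t,u_t),$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $\|\delta_t\|\le\zeta$ and $\gamma\in(0,1)$. A policy is a map $\pi:\mathbb R^n\to\mathbb R^m$, applied as $u_t=\pi(y_t)$. Its cost from $x$ is $V^{\pi,\delta}(x)$. The expert $\pi^*$ has closed-loop map $F(x)=f(x,\pi^*(x))$ and value $V^*=V^{\pi^*,0}$.

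**Assumption II.1 (System, task and expert).**

1. The map $f$ is $\ell$-Lipschitz and $f(0,0)=0$.
2. The cost $c\ge0$ is $\mu$-strongly convex with $\lambda$-Lipschitz gradient, and $c(0,0)=0$.
3. The expert is $\alpha$-Lipschitz, $\pi^*(0)=0$, and $\|F^t(x)\|\le M\beta^t\|x\|$ for all $x,t$, where $\beta\in(0,1)$.
4. The expert is optimal, in the sense of Bellman's inequality: for all $x,u$,
$$\mathcal A(x,u):=c(x,u)+\gamma V^*(f(x,u))-V^*(x)\ge0.$$

**Assumption II.2 (Regularity of order $\nu\in[0,1]$).** If $\nu>0$, then $f$ is differentiable and $\|Df(z)-Df(z')\|\le L\|z-z'\|^\nu$ for all $z,z'$. If $\nu=0$, then for all $x,x'\in B_r$ and all $t$, we have $\|F(x)\|\le\beta\|x\|$ and
$$\|F^t(x)-F^t(x')\|\le M\beta^t\|x-x'\|.\tag{1}$$

Let $\mathcal P_\nu$ be the class of problems $(f,c,\gamma,\pi^*)$ satisfying both assumptions. Every problem covered by [1, Theorem III.6] lies in $\mathcal P_0$ for suitable parameters. Indeed, the decay bounds on $F$ are derived in the proof of [1, Theorem III.3], and (1) is part of [1, Assumption III.5].

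**Example 1 (Linear quadratic control).** A discounted linear quadratic problem with positive definite cost belongs to $\mathcal P_1$ whenever its optimal closed-loop matrix has spectral radius below one. The hypotheses of [1] require its spectral *norm* to be below one.

The data are $N$ undisturbed expert trajectories $(x_0^{(i)},u_0^{(i)},\dots,u_{T-1}^{(i)},x_T^{(i)})$, whose initial states are independent and uniform on $B_r$. The learner does not know $f$, $c$ or $\gamma$. We set
$$d(x)=\min_i\|x-x_0^{(i)}\|,\qquad h=\max_{x\in B_r}d(x).$$

### B. Outline of the approach

With suprema over $x\in B_r$ and admissible disturbance sequences, define
$$\mathcal R_\zeta(\pi)=\sup\{V^{\pi,\delta}(x)-V^*(x)\},\qquad \mathcal S(\pi)=\sup\{V^{\pi,\delta}(x)-V^{\pi,0}(x)\}.$$
The regret and robustness metrics of [1] are $\mathcal R=\mathcal R_0$ and $\mathcal S$. When $\mathcal R$ is finite,
$$\max\{\mathcal R,\mathcal S\}\le\mathcal R_\zeta\le\mathcal R+\mathcal S,$$
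so the excess cost $\mathcal R_\zeta$ captures both.

For any trajectory, write $z_t=(x_t,u_t)$ and $v_t=u_t-\pi^*(x_t)$. If its cost $J$ is finite, telescoping gives the performance difference identity (cf. [15])
$$J-V^*(x_0)=\sum_{t\ge0}\gamma^t\mathcal A(z_t).\tag{2}$$
The boundary term vanishes because $0\le V^*(x_t)\le C\|x_t\|^2\le Cc(z_t)$.

We first bound each term of (2) in terms of $v_t$. We then design a policy for which $v_t$ decays geometrically, down to the level of the disturbance. For $\nu>0$, both steps use a stabilizing gain extracted from the expert's trajectories. All proofs are in the Appendix.

## III. Robust closed-loop stability and performance

### A. Robust stability

We start with a standard input-to-state estimate.

**Lemma III.1 (Robust stability of the expert).** *Under Assumption II.1, there is a constant $\beta_1\in(0,1)$ such that every trajectory satisfies*
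$$\|x_t\|\le C\beta_1^t\|x_0\|+C\sum_{k<t}\beta_1^{t-k}\|v_k\|.$$

Given $n$ expert trajectories, let the columns of $X_t$ and $U_t$ be their states and inputs at time $t$. Put $X=[X_0\cdots X_{T-1}]$ and $U=[U_0\cdots U_{T-1}]$, and define
$$\Sigma=XX^\top,\qquad K=UX^\top\Sigma^{-1},\qquad\|e\|_\Sigma^2=\lambda_{\min}(\Sigma)\,e^\top\Sigma^{-1}e.\tag{3}$$

**Lemma III.2 (Stabilization by least squares).** *Consider a problem in $\mathcal P_\nu$ with $\nu>0$. There are constants $s_0>0$, $T_1$ and $\rho_1\in(0,1)$ with the following property. If $0<s\le s_0$, $\|X_0-sI\|\le s/2$ and $T\ge T_1$, then $\|K\|\le C$, $\|e\|/C\le\|e\|_\Sigma\le\|e\|$, and*
$$\|Df(z)(e,Ke)\|_\Sigma\le\rho_1\|e\|_\Sigma\qquad\text{for all }e\text{ and all }\|z\|\le s_0.\tag{4}$$

The expert may be far from linear at every scale, so $K$ need not approximate it. The proof combines the data-based closed-loop representation of [16] with a shift argument familiar from stable subspace identification [17].

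Integrating (4) along a segment whose endpoints have norm at most $s_0$ gives
$$\|f(z+(e,Ke))-f(z)\|_\Sigma\le\rho_1\|e\|_\Sigma.\tag{5}$$
Since $f$ is Lipschitz, (4) and (5) hold everywhere with a constant $C_1\ge1$ in place of $\rho_1$.

### B. Regret and robustness

**Lemma III.3 (Cost of one deviation).** *Consider a problem in $\mathcal P_\nu$ and let $u=\pi^*(x)+v$. Then*
$$\mathcal A(x,u)\le C\big(\|x\|\,\|v\|^{1+\nu}+\|v\|^2\big).$$
*For $\nu=0$ this holds when $x,f(x,u)\in B_r$. For $\nu>0$ it holds for all $v$ and all $x$ in any ball $B_R$, with $C$ also depending on $R$.*

The proof adapts the symmetric perturbation argument for semiconcavity [18], using Lemma III.2 to keep the perturbations under control for all time.

**Theorem III.4 (Regret and robustness of a Lipschitz policy).** *Consider a problem in $\mathcal P_\nu$ and a Lipschitz policy $\widehat\pi$ whose trajectories from $B_r$ stay in $B_r$ under all admissible disturbances. Let*
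$$\Delta=\sup_{B_r}\|\widehat\pi-\pi^*\|,\qquad\eta_0=\mathrm{lip}(\widehat\pi)\zeta,\qquad\eta=\Delta+\eta_0.$$

*(i) Regret:* $\displaystyle\ \mathcal R_\zeta(\widehat\pi)\le C\Big(\eta^{1+\nu}+\frac{\eta^2}{1-\gamma}\Big).$

*(ii) Robustness: If also $\mathrm{lip}(\widehat\pi)\le\alpha$, $\widehat\pi(0)=0$, and the closed-loop map of $\widehat\pi$ satisfies (1), then*
$$\mathcal S(\widehat\pi)\le C\Big(\eta_0+\frac{\eta_0^2}{1-\gamma}\Big).$$

Invariance of $B_r$ holds in $\mathcal P_0$ whenever $\ell\eta\le(1-\beta)r$, which is how [1] ensures it. The conditions in (ii) are those used in the robustness proof of [1]. Thus, already in that setting, the horizon multiplies only second-order terms.

## IV. Horizon-free policy learning

With Lipschitz bound $\alpha$ and a loss minimized only at zero error, the learning program of [1] returns an $\alpha$-Lipschitz interpolant of the data. Interpolation alone cannot remove the remaining horizon factor.

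**Example 2 (A spurious equilibrium).** In this example and in Appendix G(ii), $x_1$ and $u_1$ denote first coordinates. Let
$$f(x,u)=(3x_1+u_1)\mathbf e_1,\qquad c(x,u)=\|x\|^2+\|u+3x_1\mathbf e_1\|^2.\tag{6}$$
Then $\pi^*(x)=-3x_1\mathbf e_1$, $F=0$, $V^*(x)=\|x\|^2$ and $\mathcal A\ge\|f\|^2$. Put
$$b=r(3N)^{-1/n},\qquad w(x)=\max\{0,\,b-\|x-b\mathbf e_1\|\}.\tag{7}$$
By a union bound, with probability at least $2/3$ the function $w$ vanishes at every sampled initial state. The $4$-Lipschitz policy $\pi^*+w\mathbf e_1$ then fits all the data. It makes $b\mathbf e_1$ an equilibrium, so its regret is at least $b^2/(1-\gamma)$.

The following policy instead steers the state toward the demonstrations, where the expert is known exactly.

**Algorithm 1 (Anchored policy learning).**

1. Set $s=2\sqrt n\,h$. For $k=1,\dots,n$, select the demonstration whose initial state is nearest to $s\mathbf e_k$. Compute $K$ and $\|\cdot\|_\Sigma$ from (3). If $\Sigma$ is singular, return the zero policy.
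2. Set $q=(\max_i\|x_T^{(i)}\|/r)^{1/(2T)}$. The *anchors* $(\bar x,\bar u,\bar b)$ are $(0,0,0)$ and the triples $(x_t^{(i)},u_t^{(i)},rq^{T+t})$ for $i\le N$ and $0\le t<T$.
3. Define
$$\Phi(y)=\min_{\text{anchors}}\{\|y-\bar x\|_\Sigma+\bar b\},\qquad\widehat\pi(y)=\bar u+K(y-\bar x),$$
where $\widehat\pi(y)$ uses the minimizing anchor, with ties broken in a fixed order.

Linear feedback around stored trajectories is used with a known model in [19], and additively weighted nearest neighbors are used in [8]. Here the gain, the metric and the weights all come from state and input data. The weights $\bar b$ account for the demonstrations stopping short of the origin.

**Theorem IV.1 (Stability and horizon-free regret).** *Consider a problem in $\mathcal P_\nu$ with $\nu>0$. There are constants $\varepsilon_0>0$, $T_0$ and $\rho<1$ such that, if $h,\zeta\le\varepsilon_0$ and $T\ge T_0$, every trajectory of the anchored policy from $x_0\in B_r$ satisfies*
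$$\|x_t\|\le C(\rho^t\|x_0\|+\zeta),$$
$$V^{\widehat\pi,\delta}(x_0)-V^*(x_0)\le C\Big[\big(d(x_0)+\beta^{T/2}+\zeta\big)^{1+\nu}+\frac{\zeta^2}{1-\gamma}\Big].$$

The trajectories may leave $B_r$. The anchored policy is piecewise affine and can be discontinuous. To obtain a Lipschitz policy, we average it at a variable radius, in the spirit of Whitney's extension construction:
$$\widetilde\pi(y)=\mathbb E\,\widehat\pi\big(y+\Phi(y)\xi\big),\qquad\xi\text{ uniform on }B_1.$$

**Theorem IV.2 (A Lipschitz policy with the same guarantees).** *In the setting of Theorem IV.1, $\mathrm{lip}(\widetilde\pi)\le C$. Suppose also that, for some matrix $K^*$,*
$$\omega(s):=\mathrm{lip}\big((\pi^*-K^*)|_{B_s}\big)\to0\quad\text{as }s\to0.\tag{8}$$
*Then Theorem IV.1 holds for $\widetilde\pi$, with constants that also depend on the rate in (8). If $\nu=1$ and $c$ is twice continuously differentiable near the origin, then (8) holds, at a rate independent of $\gamma$.*

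Condition (8) also holds for every expert that is continuously differentiable near the origin.

## V. Finite sample guarantees and fundamental limits

Recall that $h_N=(\log N/N)^{1/n}$, and define
$$\mathcal E_\nu=h_N^{1+\nu}+\zeta^{1+\nu}+\frac{\zeta^2+\mathbb 1\{\nu=0\}\,N^{-2/n}}{1-\gamma}.$$

**Theorem V.1 (Minimax regret and robustness).** *Let $\nu\in[0,1]$. There is a constant $\zeta_0>0$ for which the following hold.*

*(i) Upper bound: If $\nu=0$, let $T\ge1$ and let $\widehat\pi$ be any $\alpha$-Lipschitz interpolant of the data. If $\nu>0$, let $T\ge2\log N/(n\log(1/\beta))$ and let $\widehat\pi$ be the anchored policy. For each $p\in(0,1)$ there are $C_p$ and $N_p$ such that, for $N\ge N_p$ and every problem in $\mathcal P_\nu$, with probability at least $1-p$,*
$$\mathcal R_\zeta(\widehat\pi)\le C_p\,\mathcal E_\nu\qquad\text{for all }\zeta\in[0,\zeta_0].$$

*(ii) Lower bound: Suppose the class parameters satisfy $\ell\ge4$, $\alpha\ge3$, $\mu\le1/6$, $\lambda\ge22$, $M\ge1$, $\beta\ge1/2$ and $L>0$. There are constants $c_0>0$ and $N_0$ with the following property. Let $N\ge N_0$, $T\ge1$, $\gamma\in[1/2,1)$ and $\zeta\in[0,\zeta_0]$. For every possibly randomized method mapping the data to a policy $\widehat\pi$, some problem in $\mathcal P_\nu$ with discount factor $\gamma$ has*
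$$\mathbb P\big[\mathcal R_\zeta(\widehat\pi)\ge c_0\,\mathcal E_\nu\big]\ge1/3.$$

Lipschitz-constrained learning is therefore minimax optimal on $\mathcal P_0$, where no method has horizon-free regret. Any Hölder continuity of the Jacobian removes this obstruction. For $\nu=1$, nominal regret $\varepsilon$ takes about $\varepsilon^{-n/2}$ demonstrations, compared with $((1-\gamma)\varepsilon)^{-n}$ from the bounds of [1], up to logarithms. The hard instances for $\nu>0$ have experts that are linear near the origin, so $\widetilde\pi$ is also rate-optimal under (8).

A tradeoff between nominal performance and robustness was suggested in [1]. Neither learner above uses $\zeta$, so a single policy has the optimal order for both $\mathcal R$ and $\mathcal R_\zeta$. A tradeoff between the worst-case values of these two quantities can therefore involve only constant factors. This does not exclude a tradeoff on a fixed problem.

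## VI. Conclusion

We have identified the minimax excess cost of imitating a Lipschitz optimal controller, jointly in the sample size, the disturbance level and the horizon. For differentiable dynamics with a Hölder Jacobian, the demonstrations determine a stabilizing gain, and tracking them with that gain gives horizon-free regret.

The constants are not optimized and can grow quickly with the length of the expert's transient. We have not determined whether a Lipschitz policy attains the optimal rate without (8), or whether demonstrations of length $o(\log N)$ suffice.

## Appendix

We repeatedly use two consequences of Assumption II.1:
$$c(z')-c(z)\le\nabla c(z)^\top(z'-z)+\tfrac\lambda2\|z'-z\|^2,\qquad\|\nabla c(z)\|\le\lambda\|z\|.\tag{9}$$

### A. Proof of Lemma III.1

Fix $j\ge1$ with $M\beta^j\le1/2$. The map $F$ is Lipschitz and $\|x_{t+1}-F(x_t)\|\le\ell\|v_t\|$. Hence
$$\|x_{t+i}-F^i(x_t)\|\le C\sum_{k=t}^{t+i-1}\|v_k\|\qquad(0\le i\le j).$$
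In particular, $\|x_{t+j}\|\le\frac12\|x_t\|+C\sum_{k=t}^{t+j-1}\|v_k\|$. Iterate this over blocks of length $j$, and use $\|F^i(x)\|\le M\|x\|$ on the last incomplete block. The claim follows with $\beta_1=2^{-1/j}$. ∎

### B. Proof of Lemma III.2

The singular values of $X_0$ lie in $[s/2,3s/2]$, and $\|X_t\|_F\le M\beta^t\|X_0\|_F$. With $\kappa=9nM^2/(4(1-\beta^2))$, it follows that
$$\|X\|_F^2\le\kappa s^2,\qquad\tfrac{s^2}4I\preceq X_0X_0^\top\preceq\Sigma\preceq\kappa s^2I.$$
This proves the equivalence of norms. The matrix $X^\dagger=X^\top\Sigma^{-1}$ has norm at most $2/s$, and $\|U\|_F\le\alpha\|X\|_F$. Thus $\|K\|\le2\alpha\sqrt\kappa$.

Let $Y=[X_1\cdots X_T]$ and $G=YX^\dagger$. Choose $T_1$ so that $\|X_T\|^2\le s^2/8$ for $T\ge T_1$. Since $X^\top\Sigma^{-1}X$ is an orthogonal projection,
$$G\Sigma G^\top\preceq YY^\top=\Sigma-X_0X_0^\top+X_TX_T^\top\preceq\Big(1-\frac1{8\kappa}\Big)\Sigma.$$
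The norm of $G$ induced by $\|\cdot\|_\Sigma$ equals $\|\Sigma^{-1/2}G\Sigma^{1/2}\|$. It is therefore at most $\rho_0=\sqrt{1-1/(8\kappa)}$.

Write $Df(0)=[A\ B]$. From $\|f(z)-Df(0)z\|\le L\|z\|^{1+\nu}$ we get $Y=AX+BU+W$ with $\|W\|_F\le Cs^{1+\nu}$. Hence $G=A+BK+WX^\dagger$, and
$$\|Df(z)(e,Ke)-Ge\|_\Sigma\le C(s^\nu+\|z\|^\nu)\|e\|_\Sigma.$$
For small $s_0$, this gives (4) with $\rho_1=(1+\rho_0)/2$. ∎

### C. Proof of Lemma III.3

Let $z_t^*=(x_t^*,u_t^*)$ be the expert trajectory from $x$, so that $\|z_t^*\|\le C\beta^t\|x\|$.

*(a) The case $\nu=0$.* Let $z_t$ be the trajectory that applies $u$ once and then follows the expert. Then $\mathcal A(x,u)=\sum_t\gamma^t(c(z_t)-c(z_t^*))$. By (1), $\|z_t-z_t^*\|\le C\beta^t\|v\|$. Summing (9) proves the claim.

*(b) The case $\nu>0$.* Take $K$ and $\|\cdot\|_\Sigma$ from Lemma III.2, applied to the expert trajectories with $X_0=s_0I$ and $T=T_1$. Define two trajectories $z^\pm$ from $x$ by
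$$u_0^\pm=u_0^*\pm v,\qquad u_t^\pm=u_t^*+K(x_t^\pm-x_t^*)\quad(t\ge1).$$
Choose $t_0\ge1$, uniformly over $x\in B_R$, such that $\|z_t^*\|\le s_0/2$ for $t\ge t_0$. The error $\|x_t^\pm-x_t^*\|_\Sigma$ is at most $\ell\|v\|$ at $t=1$, and it grows by a factor of at most $C_1$ per step up to $t_0$.

Suppose that $\|v\|\le\bar v$, for a sufficiently small constant $\bar v$. Induction using (5) shows that, from $t_0$ onward, $\|z_t^\pm\|\le s_0$ and the error contracts by $\rho_1$. Consequently,
$$\|z_t^\pm-z_t^*\|\le C\rho_1^t\|v\|\qquad(t\ge0).$$

Put $\xi_t=x_t^++x_t^--2x_t^*$. Then $\xi_0=0$, and $z_t^++z_t^--2z_t^*=(\xi_t,K\xi_t)$ for all $t\ge0$. Expanding $f$ at $z_t^*$ yields
$$\xi_{t+1}=Df(z_t^*)(\xi_t,K\xi_t)+g_t,\qquad\|g_t\|\le C\|v\|^{1+\nu}.$$
The linear part has induced norm at most $C_1$ before $t_0$ and at most $\rho_1$ afterwards. Thus $\sup_t\|\xi_t\|\le C\|v\|^{1+\nu}$. By (9), the costs $J^\pm$ of the two trajectories satisfy
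$$J^++J^--2V^*(x)\le C\sum_t\big(\beta^t\|x\|\|v\|^{1+\nu}+\rho_1^{2t}\|v\|^2\big).$$
Identity (2) gives $J^-\ge V^*(x)$ and $J^+\ge V^*(x)+\mathcal A(x,u)$, which proves the claim for $\|v\|\le\bar v$.

For $\|v\|>\bar v$, we have $\mathcal A(x,u)\le c(x,u)+V^*(f(x,u))\le C(R^2+\|v\|^2)\le C\|v\|^2$. ∎

### D. Proof of Theorem III.4

*(i) Regret.* We have $\|v_t\|\le\eta$. Lemma III.1 and invariance of $B_r$ give
$$\|x_t\|\le C\beta_1^t+\min\{r,C\eta\}\le C(\beta_1^t+\eta^{1-\nu}).$$
By Lemma III.3, $\mathcal A(z_t)\le C(\beta_1^t\eta^{1+\nu}+\eta^2)$. Now apply (2).

*(ii) Robustness.* Let $\widehat F$ be the nominal closed-loop map. The points $x_{k+1}$ and $\widehat F(x_k)$ lie in $B_r$ and are within $\ell\eta_0$ of each other. By (1),
$$\|x_t-\widehat F^t(x_0)\|\le\sum_{k<t}\big\|\widehat F^{t-k-1}(x_{k+1})-\widehat F^{t-k-1}(\widehat F(x_k))\big\|\le\frac{M\ell\eta_0}{1-\beta}.$$
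The disturbed and nominal state-input pairs thus differ by at most $C\eta_0$. The nominal pair has norm at most $C\beta^t$, because $\widehat F(0)=0$. By (9), the stage cost increases by at most $C(\beta^t\eta_0+\eta_0^2)$. Summing with weights $\gamma^t$ completes the proof. ∎

### E. Proof of Theorem IV.1

*(a) Preliminaries.* Take $\varepsilon_0\le1$ small enough that $s\le\min\{r,s_0\}$. The selected initial states satisfy $\|X_0-sI\|\le\sqrt n\,h=s/2$, so Lemma III.2 applies. Since $q^{2T}\le M\beta^T$, we have $q\le\beta^{1/4}$ for large $T_0$. The function $\Phi$ is $1$-Lipschitz in both norms, and
$$\Phi(x)\le\min\big\{\|x\|,\ d(x)+r\sqrt M\beta^{T/2}\big\}.\tag{10}$$

Every anchor satisfies $\Phi(F(\bar x))\le q\bar b$. This is clear for the origin. For $t<T-1$, the next point of the demonstration is an anchor with weight $q\bar b$. For $t=T-1$, we have $\Phi(x_T^{(i)})\le\|x_T^{(i)}\|\le rq^{2T}=q\bar b$.

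*(b) One step.* Let $(\bar x,\bar u,\bar b)$ be the anchor selected at $y$, and let $e=y-\bar x$. Then $\|e\|\le C\Phi(y)\le C\|y\|$. Since $\bar u=\pi^*(\bar x)$,
$$\|\widehat\pi(y)-\pi^*(y)\|\le(\|K\|+\alpha)\|e\|\le C\Phi(y).\tag{11}$$
The pairs $(y,\widehat\pi(y))$ and $(\bar x,\bar u)$ have norm at most $C\|y\|$ and differ by $(e,Ke)$. Moreover,
$$\Phi(f(y,\widehat\pi(y)))\le\|f(y,\widehat\pi(y))-f(\bar x,\bar u)\|_\Sigma+q\bar b.$$
Put $\rho_2=\max\{\rho_1,\beta^{1/4}\}$. By (5), there is a constant $s_2>0$ such that
$$\Phi(f(y,\widehat\pi(y)))\le a(y)\Phi(y),\qquad a(y)=\begin{cases}\rho_2,&\|y\|\le s_2,\\C_1,&\text{otherwise.}\end{cases}\tag{12}$$
The rest of the proof uses only (11) and (12) about the policy.

*(c) Iteration.* Let $\phi_t=\Phi(y_t)$. Since $\|y_{t+1}-f(y_t,u_t)\|\le(1+\ell)\zeta$,
$$\phi_{t+1}\le a(y_t)\phi_t+(1+\ell)\zeta,\qquad\|v_t\|\le C(\phi_t+\zeta).$$
Lemma III.1 then gives $\|y_t\|\le C_2(\beta_1^t+\max_{k\le t}\phi_k+\zeta)$ for a constant $C_2$. Fix $t_0$ with $C_2\beta_1^{t_0}\le s_2/2$, and put $\Gamma=(C_1/\rho_2)^{t_0}$. We claim that
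$$\phi_t\le\Gamma\Big(\rho_2^t\phi_0+\frac{(1+\ell)\zeta}{1-\rho_2}\Big).\tag{13}$$

By (10), $\phi_0\le h+r\sqrt M\beta^{T/2}+\zeta$. We can therefore choose $\varepsilon_0$ and $T_0$ so that (13) implies $C_2(\phi_t+\zeta)\le s_2/2$. The claim holds at $t=0$. If it holds up to time $t$, then $\|y_k\|\le s_2$ for $t_0\le k\le t$. Any product of $j$ consecutive factors $a(y_k)$ with $k\le t$ is then at most $\Gamma\rho_2^j$. Unrolling the recursion proves (13) at time $t+1$.

*(d) Conclusion.* From (13) and $\phi_0\le\Phi(x_0)+\zeta$, we obtain
$$\|v_t\|\le C(\rho_2^t\Phi(x_0)+\zeta).$$
Fix $\rho\in(\max\{\beta_1,\rho_2\},1)$. Lemma III.1 and $\Phi(x_0)\le\|x_0\|$ give the state bound. The trajectory thus stays in a ball of constant radius, and Lemma III.3 yields
$$\mathcal A(z_t)\le C\rho^t(\Phi(x_0)+\zeta)^{1+\nu}+C\zeta^2.$$
The cost bound follows from (2) and (10). ∎

### F. Proof of Theorem IV.2

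*(a) Lipschitz continuity.* Write $\widehat\pi=\pi^*+E$, where $\|E\|\le C\Phi$ by (11). The average of $\pi^*$ is $2\alpha$-Lipschitz, so it remains to treat the average of $E$.

Take $y,y'$ with $\Phi(y')\le\Phi(y)=a$, and put $\tau=\|y-y'\|$. On both averaging balls, $\|E\|\le Ca$. If $\tau\ge a/2$, the averages therefore differ by at most $C\tau$. Otherwise, both balls have radius at most $a$ and contain the ball of radius $a-2\tau$ about $y$. Their uniform laws are within total variation distance $1-(1-2\tau/a)^n\le2n\tau/a$. The averages again differ by at most $C\tau$.

*(b) Performance.* Put $P(x)=\pi^*(x)-Kx$, and let $\bar x(y)$ be the anchor state selected at $y$. Then $\widehat\pi(y)=Ky+P(\bar x(y))$. With $y'=y+\Phi(y)\xi$, symmetry of $\xi$ gives
$$\widetilde\pi(y)-\widehat\pi(y)=\mathbb E\big[P(\bar x(y'))-P(\bar x(y))\big].$$
Since $\Phi(y')\le2\Phi(y)$, the two anchor states lie in $B_{C\|y\|}$ and are within $C\Phi(y)$ of each other. Also, $K-K^*=(U-K^*X)X^\dagger$ has norm at most $C\omega(Ch)$. Hence
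$$\|\widetilde\pi(y)-\widehat\pi(y)\|\le C\big(\omega(C\|y\|)+\omega(Ch)\big)\Phi(y).$$
Condition (8) implies $\|K^*\|\le\alpha$, so $\omega\le2\alpha$. After decreasing $s_2$ and $\varepsilon_0$ and increasing $C_1$, the policy $\widetilde\pi$ satisfies (11) and (12), with $(1+\rho_2)/2$ in place of $\rho_2$. Steps (c) and (d) of Appendix E now apply.

*(c) Twice differentiable costs.* Let $\nu=1$ and $H=\nabla^2c(0)$, and take $K$ as in Appendix C. On sequences, use $\langle a,b\rangle=\sum_t\gamma^ta_t^\top b_t$ and its norm $\|\cdot\|_\gamma$. Let $z,z'$ be expert trajectories from $x,x'\in B_s$. All their entries have norm at most $Cs\le s_0/2$ when $s$ is small. Below, $o(1)$ refers to $s\to0$, uniformly in $x,x'$ and $\gamma$.

By (4), the recursion
$$\xi_0=0,\qquad\xi_{t+1}=Df(z_t)(\xi_t,K\xi_t)+g_t\tag{14}$$
satisfies $\|\xi_t\|\le C\sum_{k<t}\rho_1^{t-k}\|g_k\|$. By Young's inequality, $g\mapsto\xi$ has norm at most $C$ for both $\|\cdot\|_\gamma$ and $\sum_t\gamma^t\|\cdot\|$.

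For an input sequence $w$, define $(\Lambda_zw)_t=(\xi_t,K\xi_t+w_t)$, where $\xi_0=0$ and $\xi_{t+1}=Df(z_t)(\Lambda_zw)_t$. Then $\|\Lambda_z\|\le C$. The state part of $(\Lambda_z-\Lambda_{z'})w$ solves (14) with $g_t=(Df(z_t)-Df(z_t'))(\Lambda_{z'}w)_t$. Writing $e=z-z'$, we obtain
$$\|\Lambda_z-\Lambda_0\|\le Cs,\qquad\sum_t\gamma^t\|((\Lambda_z-\Lambda_{z'})w)_t\|\le C\|e\|_\gamma\|w\|_\gamma.\tag{15}$$

For finitely supported $w$, apply the inputs $u_t+K(x_t^\epsilon-x_t)+\epsilon w_t$ from $x$. By (5) and (14), the resulting trajectory is $z+\epsilon\Lambda_zw+O(\epsilon^2)$, uniformly in $t$. Optimality gives $\langle\nabla c(z),\Lambda_zw\rangle=0$, and density extends this to all $w$ of finite norm. Subtracting the same identity for $z'$ gives
$$\langle\nabla c(z)-\nabla c(z'),\Lambda_zw\rangle=-\langle\nabla c(z'),(\Lambda_z-\Lambda_{z'})w\rangle.$$
Using (15), $\|\nabla c(z_t')\|\le Cs$ and continuity of the Hessian, we conclude that
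$$|\langle He,\Lambda_0w\rangle|\le o(1)\|e\|_\gamma\|w\|_\gamma.\tag{16}$$

Let $e^0$ be the trajectory of the linearized system with initial state $x-x'$ and the same residual inputs $u-Kx$ as $e$. Since $\|f(z_t)-f(z_t')-Df(0)e_t\|\le Cs\|e_t\|$, (14) at the zero trajectory gives $\|e-e^0\|_\gamma\le Cs\|e\|_\gamma$.

Let $e^*$ minimize $\langle Ha,a\rangle$ over trajectories $a$ of the linearized system from $x-x'$. It depends linearly on $x-x'$, so its first input is $K^*(x-x')$ for some matrix $K^*$. It satisfies $\langle He^*,\Lambda_0w\rangle=0$ for all $w$. Comparison with the feedback $K$ shows that $\|e^*\|_\gamma\le C\|x-x'\|$.

We can write $e^0-e^*=\Lambda_0w$ with $\|w\|_\gamma\le C\|e^0-e^*\|_\gamma$. By (16),
$$\mu\|e^0-e^*\|_\gamma^2\le\langle He^0,\Lambda_0w\rangle\le o(1)\|e\|_\gamma\|e^0-e^*\|_\gamma.$$
Thus $\|e-e^*\|_\gamma\le o(1)\|e\|_\gamma$, and so $\|e-e^*\|_\gamma\le o(1)\|x-x'\|$. The input component at time zero gives (8). ∎

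### G. Proof of Theorem V.1

**(i) Upper bound.**

*(a) Covering.* For $0<\tau\le R\le r$,
$$\mathbb P\Big[\max_{B_R}d>\tau\Big]\le(5R/\tau)^n\exp\big(-N(\tau/(4r))^n\big).\tag{17}$$
Indeed, $B_R$ has a $\tau/2$-net of at most $(5R/\tau)^n$ points. On the event in question, the ball of radius $\tau/2$ about some net point contains no initial state. Each such ball contains a ball of radius $\tau/4$ inside $B_r$, and a union bound gives (17).

Taking $R=r$ shows that, for large $N$, $h\le C_ph_N$ with probability at least $1-p/2$. For $\nu>0$, the choice of $T$ gives $\beta^{T/2}\le N^{-1/n}$, and Theorem IV.1 finishes the proof.

*(b) Covering near the origin.* Let $\nu=0$, and set
$$\epsilon=\min\Big\{1,\frac{1-\beta}{4\alpha\ell}\Big\},\qquad h_*=\max_{x\in B_r}\big(d(x)-\epsilon\|x\|\big)\in[0,h].$$
Suppose $h_*>a$, where $0<a\le r$, and take $x$ with $d(x)>a+\epsilon\|x\|$. Let $R$ be the smallest number of the form $2^{-k}r$ that is at least $\max\{a,\|x\|\}$. Then $d(x)>\epsilon R/2$. Summing (17) over the possible radii gives
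$$\mathbb P[h_*>a]\le(10/\epsilon)^n\sum_{j\ge0}\exp\big(-N(\epsilon2^ja/(8r))^n\big).$$
Thus $h_*\le C_pN^{-1/n}$ with probability at least $1-p/2$.

*(c) Closed loop.* An $\alpha$-Lipschitz interpolant satisfies $\|v_t\|\le2\alpha d(x_t)+\alpha\zeta$. The ball $B_r$ is therefore invariant for large $N$ and small $\zeta_0$. With $\beta_2=(1+\beta)/2$, the choice of $\epsilon$ gives $\|x_{t+1}\|\le\beta_2\|x_t\|+C(h_*+\zeta)$. Hence
$$\|x_t\|+\|v_t\|\le C(\beta_2^t+h_*+\zeta),\qquad\|v_t\|\le C(h+\zeta).$$
By Lemma III.3 and $h_*\le h$,
$$\mathcal A(z_t)\le C\beta_2^t\|v_t\|+C(h_*+\zeta)\|v_t\|\le C\beta_2^t(h+\zeta)+C(h_*+\zeta)^2.$$
Identity (2) gives the result.

**(ii) Lower bound.** It suffices to treat each term of $\mathcal E_\nu$ separately and then choose the instance for the largest term. By (2), any partial sum of $\sum_t\gamma^t\mathcal A(z_t)$ bounds the excess cost from below. Steps (a) and (b) embed the empty-cell argument for noiseless regression [20] in an optimal control problem.

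*(a) A family of instances.* Let $\Omega$ be the closed ball of radius $r/8$ about $-\frac r2\mathbf e_1$. Fix three smooth functions with values in $[0,1]$:

- $\theta$ equals $1$ on $\Omega$ and is supported in the concentric ball of radius $r/4$;
- $\varphi$ is supported in the open unit ball of $\mathbb R^n$, with $\varphi(0)=1$;
- $\chi$ equals $1$ on $[-1,1]$ and is supported in $[-2,2]$.

For $0<b\le\min\{1/2,r/16\}$, a maximal packing gives $k\ge(r/(32b))^n$ disjoint open balls of radius $b$ in $\Omega$. Call their centers $a_1,\dots,a_k$. For signs $\sigma_j=\pm1$ and a small constant $\epsilon\le1/2$, define
$$g(x)=\epsilon b\sum_j\sigma_j\varphi\Big(\frac{x-a_j}b\Big),\qquad\psi(x,u)=\chi(u_1)\,\big|u_1-g(x)\chi(u_1/b)\big|^{1+\nu},$$
$$c(x,u)=\|x\|^2+\|u\|^2-2g(x)u_1\chi(u_1/b),\qquad f(x,u)=\epsilon\,\theta(x)\big(1+\psi(x,u)\big)\mathbf e_1.$$

We check that these problems lie in $\mathcal P_\nu$, uniformly in $b$ and $\sigma$. The last term of $c$ is a sum of disjointly supported functions. Each is $\pm\epsilon b^2$ times a fixed smooth function of $((x-a_j)/b,u_1/b)$, so the Hessian of the sum has norm at most $C\epsilon$. For small $\epsilon$, the cost is thus $1$-strongly convex and $3$-smooth, with minimum $0$ at the origin.

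Similarly,
$$\psi=\chi(u_1)|u_1|^{1+\nu}+\sum_jb^{1+\nu}\Psi_{\sigma_j}\Big(\frac{x-a_j}b,\frac{u_1}b\Big),\qquad\Psi_\pm(\xi,s)=|s\mp\epsilon\varphi(\xi)\chi(s)|^{1+\nu}-|s|^{1+\nu}.$$
The functions $\Psi_\pm$ have compact support and bounded Lipschitz constants. For $\nu>0$, their gradients have bounded $\nu$-Hölder constants. The rescaling does not increase these constants, and the supports are disjoint. Hence $\mathrm{lip}(f)\le C\epsilon$ and, for $\nu>0$, the Hölder constant of $Df$ is at most $C\epsilon$.

Set $\pi^*=g\mathbf e_1$, so that $F=\epsilon\theta\mathbf e_1$. Both maps vanish at the origin and are $1/2$-Lipschitz for small $\epsilon$. The input $g(x)\mathbf e_1$ is a critical point of $c(x,\cdot)$, and hence its minimizer. All successor states lie on the ray $\mathbb R_{\ge0}\mathbf e_1$, where $g=\theta=0$ and the value of $\pi^*$ is $\|x\|^2$. Since $\gamma\ge1/2$,
$$\mathcal A(x,u)\ge\tfrac12|u_1-g(x)|^2+\epsilon^2\theta(x)^2\psi(x,u)\ge0.$$
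Thus the problem lies in $\mathcal P_\nu$. Moreover, for a constant $c_1>0$,
$$x\in\Omega,\quad|u_1-g(x)|\ge\epsilon b/2\quad\Longrightarrow\quad\mathcal A(x,u)\ge c_1b^{1+\nu}.\tag{18}$$
To see this, note that $\psi\ge(\epsilon b/2)^{1+\nu}$ if $|u_1|\le b$, that $\psi\ge(b/2)^{1+\nu}$ if $b<|u_1|\le1$, and that $\mathcal A\ge1/8$ if $|u_1|>1$.

*(b) The term $h_N^{1+\nu}$.* Take $b=r(\log N/(2N))^{1/n}$ and independent uniform signs. Let $Z$ count the balls containing no initial state. Then
$$\mathbb EZ=k\Big(1-\frac{\log N}{2N}\Big)^N\to\infty.$$
The emptiness events of disjoint balls are pairwise negatively correlated, so $\operatorname{Var}Z\le\mathbb EZ$. By Chebyshev's inequality, $\mathbb P[Z>0]\ge2/3$ for large $N$.

Condition on the initial states, and let $j$ index the first empty ball. All later states lie on $\mathbb R_{\ge0}\mathbf e_1$, so the data do not depend on $\sigma_j$. With conditional probability at least $1/2$, we therefore have $|\widehat\pi(a_j)_1-\sigma_j\epsilon b|\ge\epsilon b$. By (18), $\mathcal R\ge c_1b^{1+\nu}$ with probability at least $1/3$ on average over the signs. The same then holds for some fixed choice of signs.

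*(c) The term $\zeta^{1+\nu}$.* For $\zeta>0$, take $b=\zeta$ and all signs positive. The states $a_1$ and $a_1+\zeta\mathbf e_1$ lie in $\Omega$, and both can produce the measurement $a_1$. The values of $g$ at these states are $\epsilon\zeta$ and $0$. For every policy, (18) thus applies at one of them.

*(d) The term $\zeta^2/(1-\gamma)$.* Problem (6) lies in every $\mathcal P_\nu$, since its cost has extreme Hessian eigenvalues $11\pm\sqrt{117}\in[1/6,22]$. We use an interval argument of the kind found in data-rate theorems [21], and identify the first coordinate axis with $\mathbb R$.

Start with $I_0=[-\zeta,\zeta]$. Given a closed interval $I_t$ of length $2\zeta$, let $y_t$ be its midpoint. The interval $3I_t+\widehat\pi(y_t)_1$ has length $6\zeta$, so one of its outer thirds is disjoint from $(-\zeta,\zeta)$. Call that third $I_{t+1}$.

The preimages of these intervals in $I_0$ are nested, nonempty and compact. A point in their intersection generates a trajectory that lies in $I_t$ at every time $t$, with admissible measurements $y_t$. Since $\mathcal A\ge\|f\|^2$, its excess cost is at least $\zeta^2/(1-\gamma)$.

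*(e) The term $N^{-2/n}/(1-\gamma)$ for $\nu=0$.* Take $b$ and $w$ from (7). For $\sigma=\pm1$, let
$$\psi(x,u)=\min\big\{\tfrac12w(x),\ 2|u_1-\tfrac\sigma4w(x)|\big\},\qquad f=\big(\tfrac12w+\psi\big)\mathbf e_1,\qquad c=\|x\|^2+\|u\|^2.$$
Then $\mathrm{lip}(f)\le3$. Set $\pi^*=\frac\sigma4w\mathbf e_1$, so that $F=\frac12w\mathbf e_1$ is $1/2$-Lipschitz and fixes the origin.

All successor states have the form $y\mathbf e_1$ with $0\le y\le b$. There $w=y$, and the value of $\pi^*$ is $\kappa y^2$, with $\kappa=\frac{17/16}{1-\gamma/4}\ge1$. Consequently,
$$\mathcal A=\|u\|^2-\tfrac1{16}w^2+\gamma\kappa(w\psi+\psi^2)\ge\tfrac14w\psi.$$
For the inequality, it suffices to show that $u_1^2-w^2/16\ge-w\psi/4$. This is immediate if $\psi=w/2$. Otherwise it follows from $u_1^2-w^2/16\ge-\frac12w|u_1-\sigma w/4|$. Both problems therefore belong to $\mathcal P_0$.

With probability at least $2/3$, $w$ vanishes at every initial state. All recorded inputs and later states are then zero, regardless of $\sigma$. For a uniform sign, with conditional probability at least $1/2$ we have $|\widehat\pi(b\mathbf e_1)_1-\sigma b/4|\ge b/4$. In that case $b\mathbf e_1$ is a closed-loop equilibrium with $\mathcal A\ge b^2/8$. Hence, for one of the two signs, $\mathcal R\ge b^2/(8(1-\gamma))$ with probability at least $1/3$. ∎
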